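# The Price of Gradual Release in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual release lets an analyst see increasingly accurate private answers and stop at any point. For Laplace noise this flexibility is free: the whole sequence is as private as its last answer. Koufogiannis, Han and Pappas (2016) conjectured that this is an intrinsic property of differential privacy. We disprove the conjecture and determine how badly it fails. (i) For the identity query on a normed space, lossless release is possible exactly when the norm is an $\ell_1$-sum of Euclidean norms. The sensitivity norm of three counting queries is already a counterexample. (ii) Over general tasks, the worst-case inflation of the privacy level is exactly $4$, or exactly $e$ in expectation when the level is reported after the fact. Both constants are forced by private selection. Thus, in the worst case, no noise-reduction scheme for the exponential mechanism beats rerunning it from scratch. This lower bound rests on an e-variable that allows a packing to be chosen after the output has been seen.

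## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a computation can reveal about one individual. A mechanism with output $Y$ is $\varepsilon$-DP if
$$\mathbb P_x(Y\in S)\le e^{\varepsilon}\,\mathbb P_{x'}(Y\in S)\tag{1}$$
for all adjacent datasets $x,x'$ and all events $S$. Adjacency is symmetric, and mechanisms are Markov kernels.

The level $\varepsilon$ must be fixed before any answer is seen. An analyst, however, often starts from an accuracy requirement, and may learn only from a first answer that a better one is needed. Independent reruns add up their privacy levels. *Gradual release*, also called *noise reduction*, tries to avoid this by correlating the answers. We define it using the ex-post privacy of Ligett et al. (2017), under which the level may depend on the output.

**Definition 1.1 (Gradual release).** A *release* is a mechanism with output $(T_1,\dots,T_m)$, where the message $T_j$ includes an answer $Y_j$ and a level $\tilde\varepsilon_j\ge0$, such that
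$$\mathbb E_x\big[e^{-\tilde\varepsilon_j}f(T_1,\dots,T_j)\big]\le \mathbb E_{x'}\big[f(T_1,\dots,T_j)\big]\tag{2}$$
for all $j$, all adjacent $x,x'$ and all measurable $f\ge0$. It has *schedule* $t_1<\dots<t_m$ if $\tilde\varepsilon_j=t_j$ always. In that case, (2) says that the first $j$ messages are jointly $t_j$-DP.

The curator may plan all $m$ stages in advance, which only strengthens our lower bounds.

Koufogiannis et al. (2016) constructed, for every schedule, a release in which $Y_j$ is distributed as the Laplace mechanism at level $t_j$. The earlier answers therefore cost nothing. They conjectured that gradual release without loss of accuracy extends to general queries. Later work has added positive cases, including Euclidean Laplace noise (Koufogiannis and Pappas, 2018) and further additive noise families (Andersson et al., 2025).

The conjecture was stated informally. We refute it under a weak reading: there is one task with one loss, and each answer need only be as *accurate* as a single release at the same level. No particular distribution is prescribed. We classify the norms for which lossless release of the identity query is possible, and we find the exact worst-case price over all tasks. Two standard applications illustrate the results.

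**Tables of counts.** An agency publishes $d$ counts and later refines them. The sensitivity norm is $\ell_\infty$. Lossless refinement is possible for $d\le2$ and impossible for $d\ge3$ (Theorem 3.1). For large $d$ and high confidence, the error guarantee must grow by a factor approaching at least $1/\ln 2\approx1.44$ (Theorem 3.3).

**Model selection.** An analyst picks a hypothesis from a finite class using the exponential mechanism, then asks for better ones. The naive solution reruns the mechanism with doubling budgets, and may spend four times the budget of a single run. In the worst case this cannot be improved, even if any constant factor may be lost in excess error (Theorem 3.4).

## 2 Method

We first recall two ways of building releases. We then give the inequality behind our sharp lower bound.

### 2.1 Self-decomposable noise

A random vector $U$ is *self-decomposable* if, for each $c\in(0,1)$, it has the law of $cU+W_c$ for some independent $W_c$.

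Suppose that $U$ is self-decomposable and that $x+U/t$ is $t$-DP for every $t$. Draw $Y_m=x+U/t_m$, and obtain each $Y_{j-1}$ by adding independent noise to $Y_j$, so that $Y_{j-1}$ has the law of $x+U/t_{j-1}$. The first $j$ answers are a post-processing of $Y_j$, so this release has schedule $t_1,\dots,t_m$. This is the principle behind the known lossless constructions.

### 2.2 Release by bidding

A *task* consists of a loss $L(x,y)\ge0$, targets $r_1(x)\ge\dots\ge r_m(x)$ in $[0,\infty]$, and levels $0<\varepsilon_1<\dots<\varepsilon_m$. For each $j$, some $\varepsilon_j$-DP mechanism $A_j$ is required to have expected loss at most $r_j(x)$ on every $x$. A release *meets the targets* if $\mathbb E_xL(x,Y_j)\le r_j(x)$ for all $x$ and $j$.

A *bid set* is a set $B\subseteq\{1,\dots,m\}$ containing $m$. Put
$$B(j)=\min\{b\in B:b\ge j\},\qquad c_B(j)=\sum_{b\in B,\ b\le B(j)}\varepsilon_b .$$

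> **Algorithm 1: Release by bidding**
>
> 1. Draw a bid set $B$ independently of the data, and announce it.
> 2. Run $A_b$ independently for each $b\in B$.
> 3. At stage $j$, return the output of $A_{B(j)}$ with level $\tilde\varepsilon_j=c_B(j)$.

This release meets the targets, and it satisfies (2) by basic composition. Its best ratios, for fixed and for random $B$, are
$$\rho_{\rm det}=\min_B\max_j\frac{c_B(j)}{\varepsilon_j},\qquad \rho_{\rm rand}=\min_{\text{law of }B}\ \max_j\frac{\mathbb E\,c_B(j)}{\varepsilon_j}.$$
These are the values of the *online bidding* problem.

**Proposition 2.1 (see Chrobak et al., 2008).** *The suprema of $\rho_{\rm det}$ and $\rho_{\rm rand}$ over all finite sets of levels are $4$ and $e$, respectively.*

Appendix B.4 contains a short proof of this known result.

### 2.3 Post-hoc packing

A packing argument (Hardt and Talwar, 2010) compares a dataset with nearby alternatives. We need to choose both the alternative and the privacy level after seeing the output. An *e-variable*, that is, a nonnegative random variable with mean at most one, accommodates both choices.

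**Proposition 2.2.** *Let $\omega$ have a positive law $\pi$ on a finite set $\Omega$, and run a release on a dataset $x(\omega)$. For each $a$ in a finite index set, let $D_a:\Omega_a\to\Omega$ be an injection defined on some $\Omega_a\subseteq\Omega$. Suppose that $x(\omega)$ and $x(D_a\omega)$ are always joined by $\alpha$ adjacency steps. Then, for any index $\hat a$ computed from $T_1,\dots,T_j$,*
$$E_j=\mathbf 1\{\omega\in\Omega_{\hat a}\}\,\frac{\pi(D_{\hat a}\omega)}{\pi(\omega)}\,e^{-\alpha\tilde\varepsilon_j}$$
*is an e-variable.*

*Proof.* Apply (2) $\alpha$ times, absorbing the remaining powers of $e^{-\tilde\varepsilon_j}$ into $f$. This gives
$$\mathbb E E_j=\sum_a\sum_{\omega\in\Omega_a}\pi(D_a\omega)\,\mathbb E_{x(\omega)}\big[e^{-\alpha\tilde\varepsilon_j}\mathbf 1\{\hat a=a\}\big]\le\sum_a\sum_{\omega\in\Omega_a}\pi(D_a\omega)\,\mathbb P_{x(D_a\omega)}(\hat a=a).$$
By injectivity, the right side is at most $\sum_a\mathbb P(\hat a=a)=1$. ∎

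## 3 Theoretical analysis

### 3.1 Identity queries

We begin with the setting in which the conjecture arose. The input is $x\in\mathbb R^d$, two inputs are adjacent if $\|x-x'\|\le1$, and the loss is $\|y-x\|$.

Let $U$ have density proportional to $e^{-\|u\|}$. The *$K$-norm mechanism* $x+U/\varepsilon$ of Hardt and Talwar (2010) is $\varepsilon$-DP. Since $\|U\|$ has law $\mathrm{Gamma}(d)$, its expected error is $d/\varepsilon$. This is asymptotically minimax as $\varepsilon\to0$, by Lemmas B.1 and B.2 with $m=1$.

The norm is an *$\ell_1$-sum of Euclidean norms* if there is a decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_k$ with $\|x_1+\dots+x_k\|=\sum_i|x_i|_i$ for $x_i\in E_i$, where each $|\cdot|_i$ comes from an inner product.

**Theorem 3.1.**

*(a) If the norm is an $\ell_1$-sum of Euclidean norms, every schedule has a release in which each $Y_j$ is distributed as the $K$-norm mechanism at level $t_j$.*

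*(b) For every other norm, there are $c\in(0,1)$, $\rho>1$ and $t_0>0$ with the following property. For all $t\le t_0$, every release with schedule $(t_1,t_2)=(ct,t)$ satisfies*
$$\sup_x\mathbb E_x\|Y_j-x\|>\rho\,\frac d{t_j}\qquad\text{for }j=1\text{ or }j=2 .$$

Part (a) combines the known constructions. For part (b), we show that nearly lossless releases force $U$ to be self-decomposable. This yields an integral identity for the norm, and expanding the identity to second order at the origin determines the geometry. The proof is in Appendix B.1.

**Remark 3.2.** For $\ell_p$ norms with $d\ge2$, case (a) holds exactly when $p\in\{1,2\}$ or $(p,d)=(\infty,2)$. Indeed, a smooth $\ell_1$-sum has only one summand. A polyhedral one has one-dimensional summands, so its unit ball has $2d$ vertices, whereas the cube has $2^d$.

For the sensitivity norm of counting queries, the loss can be quantified.

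**Theorem 3.3.** *Let the norm be $\ell_\infty$, let $\rho>0$ and let $\beta\in(0,1)$. Suppose that every schedule has a release with $\mathbb P_x(\|Y_j-x\|_\infty>\rho d/t_j)\le\beta$ for all $x$ and $j$. Then*
$$\rho\ge\frac{1-3\sqrt\beta}{\ln2}.$$

A single release achieves $\rho=1+(\beta d)^{-1/2}$, by Chebyshev's inequality. The proof of the theorem, in Appendix B.2, turns a release into nested partitions of a line and adapts an argument of de Bruijn and Erdős (1949).

### 3.2 General case

In *private selection* there are $M$ candidates. A dataset is a finite multiset of ballots, each a subset of the candidates. Adjacent datasets differ by adding or removing one ballot. The score $q_x(y)$ counts the ballots containing $y$, and the loss is the regret $\max_zq_x(z)-q_x(y)$.

If a ballot lists the hypotheses that classify an example correctly, this is empirical risk minimization over a finite class. The exponential mechanism (McSherry and Talwar, 2007) returns $y$ with probability proportional to $e^{\varepsilon q_x(y)}$. It is $\varepsilon$-DP, because adding a ballot raises each score by $0$ or $1$.

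**Theorem 3.4.** *Fix levels $0<\varepsilon_1<\dots<\varepsilon_m$, a constant $C\ge1$ and $\eta\in(0,1)$. There are an integer $M$, a finite set $\mathcal X_0$ of datasets, and numbers $r_1>\dots>r_m$ such that the following hold.*

*(a) The exponential mechanism at level $\varepsilon_j$ has expected regret at most $r_j$ on every $x\in\mathcal X_0$.*

*(b) Consider any release whose $j$th answer has expected regret at most $Cr_j$, for all $j$ and all $x\in\mathcal X_0$. Then*
$$\max_{x\in\mathcal X_0}\mathbb P_x\Big(\max_j\frac{\tilde\varepsilon_j}{\varepsilon_j}\ge(1-\eta)\rho_{\rm det}\Big)\ge1-\eta,\qquad \max_{x\in\mathcal X_0}\max_j\frac{\mathbb E_x\tilde\varepsilon_j}{\varepsilon_j}\ge(1-\eta)\rho_{\rm rand}.$$

The proof, in Appendix B.3, gives the candidates independent random grades, with high grades rare. After seeing the answers, we lower the grades of all revealed candidates at once, by deleting copies of a single ballot. The prior probability increases by one factor for each revealed candidate, while the number of deletions stays fixed. Proposition 2.2 then charges the release for every answer it has shown.

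Algorithm 1 is therefore optimal in the worst case for every set of levels. Taking the targets to be infinite outside $\mathcal X_0$ and applying Proposition 2.1 gives the exact price.

**Corollary 3.5.** *Every task has a release that meets its targets with $\tilde\varepsilon_j\le4\varepsilon_j$ surely, and one that meets them with $\mathbb E_x\tilde\varepsilon_j\le e\,\varepsilon_j$. Neither constant can be lowered, even for private selection.*

**Remark 3.6.** Any two distinct levels suffice to rule out a lossless exponential mechanism for large $M$. For $m=2$ we have $\rho_{\rm det}=\min\{\varepsilon_2/\varepsilon_1,\,1+\varepsilon_1/\varepsilon_2\}>1$, which can be as large as the golden ratio.

## 4 Conclusion

Lossless gradual release is not a general property of differential privacy. For identity queries it characterizes $\ell_1$-sums of Euclidean norms. For general tasks, independent reruns at geometrically increasing levels are optimal in the worst case.

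Our results concern pure differential privacy. The selection instances are very large, and their benchmark is the accuracy of the exponential mechanism on those instances, which can be far better than its worst-case bound of order $(\log M)/\varepsilon$. We do not determine the exact price for a given norm outside case (a), or the price under concentrated differential privacy.

## A Further related work

Gupte and Sundararajan (2010) released one count at several privacy levels. Ligett et al. (2017) used Laplace noise reduction for accuracy-constrained learning, with doubling as a baseline. Whitehouse et al. (2022) developed the Gaussian version, and Rogers et al. (2023) studied its composition. Andersson et al. (2025) showed that a convolution ordering of the noise laws suffices for lossless release. Theorem 3.1 shows that such an ordering is also necessary for identity queries, even among non-additive releases, and identifies the norms that have it.

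Ghazi et al. (2025), extending Liu and Talwar (2019), select among arbitrary private estimators at roughly twice the level of the selected one. Chaturvedi et al. (2026) study related testing problems. In those selection procedures the rejected answers stay hidden. Our lower bounds concern the case in which the analyst sees them.

Brenner and Nissim (2010) ruled out mechanisms that are optimal for all analysts at one privacy level. We instead fix the loss and vary the level, as in successive refinement in source coding (Equitz and Cover, 1991). The constants $4$ and $e$ are classical in online bidding, and $4$ also arises for interruptible algorithms (Russell and Zilberstein, 1991). Those models assume that earlier work cannot be reused, whereas Theorem 3.4 proves it. The use of e-variables with data-dependent levels is discussed by Grünwald (2024); see Vovk and Wang (2021) for e-variables in general.

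## B Proofs

### B.1 Identity queries

#### B.1.1 Reduction to additive noise

Let $\bar{\mathbb R}^d=\mathbb R^d\cup\{\infty\}$ be the one-point compactification, with $\infty+h=\infty$ and $\|\infty\|=\infty$.

**Lemma B.1.** *Fix $t_1<\dots<t_m$ and positive numbers $s_n\to0$. For each $n$, let $(Y^n_j)_j$ be the answers of a release with schedule $(s_nt_j)_j$. There are random elements $U_1,\dots,U_m$ of $\bar{\mathbb R}^d$ such that*
$$\mathbb Ef(U_1+h,\dots,U_j+h)\le e^{t_j\|h\|}\,\mathbb Ef(U_1,\dots,U_j)\tag{3}$$
*for all $j$, all $h\in\mathbb R^d$ and all measurable $f\ge0$. Moreover, for every lower semicontinuous $\varphi:[0,\infty]\to[0,\infty]$,*
$$\mathbb E\varphi(\|U_j\|)\le\limsup_n\sup_x\mathbb E_x\varphi(s_n\|Y_j^n-x\|).$$

*Proof.* Write $s=s_n$. Draw the input $X$ with density $\pi(x)\propto e^{-s^2\|x\|}$, and put $U_j^n=s(Y_j^n-X)$. For continuous $f\ge0$, a change of variables and group privacy give
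$$\mathbb Ef\big((U_i^n+h)_{i\le j}\big)=\int\pi(x+h/s)\,\mathbb E_{x+h/s}f\big((s(Y_i^n-x))_{i\le j}\big)\,dx\le e^{s\|h\|+st_j\lceil\|h\|/s\rceil}\,\mathbb Ef\big((U_i^n)_{i\le j}\big).$$
By compactness, a subsequence converges weakly. The limit satisfies (3) for continuous $f\ge0$, hence for measurable $f\ge0$. The last claim is the portmanteau theorem. ∎

**Lemma B.2.** *Let $V\in\mathbb R^d$ satisfy $\mathbb Ef(V+h)\le e^{t\|h\|}\mathbb Ef(V)$ for all $h$ and all measurable $f\ge0$. Then $\mathbb E\|V\|\ge d/t$, with equality only if $V$ has the law of $U/t$.*

*Proof.* Every mollification of the law of $V$ has a continuous density $q$ with $q(u+h)\le e^{t\|h\|}q(u)$. Probability densities with this property are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, $V$ itself has such a density $q$.

For each unit vector $\theta$, the function $r\mapsto e^{tr}q(r\theta)$ is nondecreasing. In polar coordinates, $\|V\|$ therefore has a nondecreasing likelihood ratio with respect to $\|U\|/t$. Hence $\mathbb E\|V\|\ge d/t$, strictly unless this ratio is constant. If it is constant, continuity gives $e^{tr}q(r\theta)=q(0)$ for all $r$ and $\theta$. ∎

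#### B.1.2 Classification of the norms

**Proposition B.3.** *If $U$ is self-decomposable, the norm is an $\ell_1$-sum of Euclidean norms.*

We use two classical facts.

- **(F1)** A self-decomposable law is infinitely divisible. It is the law of $\int_0^\infty e^{-r}dZ_r$ for a Lévy process $Z$, which is unique in law (Sato, 1999, §15 and Theorem 17.5).
- **(F2)** A symmetric $1$-stable law on $\mathbb R^d$ has characteristic function $\exp(-\int|\langle x,\theta\rangle|\,\sigma(d\theta))$ for a unique finite symmetric measure $\sigma$ on the Euclidean unit sphere (Samorodnitsky and Taqqu, 1994, Theorem 2.4.3).

*Proof.* **Step 1: a representation of the norm.** The characteristic function of $U$ is real by symmetry and has no zeros by infinite divisibility, so it is positive. Since the density of $U$ is bounded and continuous, Fourier inversion shows that $e^{-\|x\|}$ is itself a characteristic function. By homogeneity and (F2),
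$$\|x\|=\int|\langle x,\theta\rangle|\,\sigma(d\theta).\tag{4}$$

**Step 2: an integral identity.** Take $Z$ from (F1), with Lévy measure $\Lambda$. By uniqueness, $Z$ is symmetric. Put $V_s=\int_0^se^{s-r}dZ_r$. Then $e^sU$ has the law of $V_s$ plus an independent copy of $U$. Comparing densities gives, for every $x$,
$$\mathbb Ee^{-\|x-V_s\|}=e^{-sd}\exp(-e^{-s}\|x\|).\tag{5}$$
If $Z$ had a Gaussian part, the left side would be smooth along some line through $0$. The right side has a kink on every such line, so $Z$ has no Gaussian part.

For $\eta>0$, split $V_s=V_s'+V_s''$, where $V_s'$ comes from the jumps of $Z$ of norm greater than $\eta$. The two parts are independent, and $V_s''\to0$ in probability as $s\downarrow0$. Restricting to the event of exactly one large jump, and using (5) at $x=0$, we obtain
$$\int_{\|w\|>\eta}(1-e^{-\|w\|})\,\Lambda(dw)\le\lim_{s\downarrow0}\frac{\mathbb E(1-e^{-\|V_s\|})}{s}=d.$$
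Thus $Z$ has finite variation. By symmetry it has no drift, so
$$\mathbb E\|V_s''\|\le se^s\int_{\|w\|\le\eta}\|w\|\,\Lambda(dw).$$
Let $f$ be bounded and Lipschitz, with $f(0)=0$. Since $s^{-1}\mathbb Ef(V_s')\to\int_{\|w\|>\eta}f\,d\Lambda$, letting $\eta\downarrow0$ shows that $s^{-1}\mathbb Ef(V_s)\to\int f\,d\Lambda$.

Apply this to $f(w)=e^{\|x\|-\|x-w\|}-e^{-\|w\|}$. By (5), $\mathbb Ef(V_s)=e^{-sd}(e^{(1-e^{-s})\|x\|}-1)$. Therefore
$$\|x\|=\int\big(e^{\delta(x,w)}-1\big)\,\mu(dw),\tag{6}$$
where
$$\mu(dw)=e^{-\|w\|}\Lambda(dw),\qquad \delta(x,w)=\|x\|+\|w\|-\|x-w\|\in[0,2\|x\|].$$
The measure $\mu$ is symmetric and has no mass at $0$. It is not concentrated on a proper subspace, since otherwise $Z$ and $U$ would lie in that subspace.

**Step 3: the first-order expansion.** For real $a,b$ we have $|a|+|b|-|a-b|=2\min(|a|,|b|)\mathbf 1\{ab>0\}$. Hence (4) gives, as $h\downarrow0$,
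$$\frac{\delta(hx,w)}h\ \uparrow\ N_w(x)+\langle x,g_w\rangle,$$
where
$$N_w(x)=\int_{\langle w,\theta\rangle\ne0}|\langle x,\theta\rangle|\,\sigma(d\theta),\qquad g_w=\int\operatorname{sign}(\langle w,\theta\rangle)\,\theta\,\sigma(d\theta).$$
Here $N_w$ is even in $w$ and $g_w$ is odd. Apply (6) at $hx$ and use $\delta\le e^\delta-1\le e^{2h\|x\|}\delta$. Monotone convergence and symmetry give
$$\|x\|=\int N_w(x)\,\mu(dw)=\int|\langle x,\theta\rangle|\ \mu\{w:\langle w,\theta\rangle\ne0\}\,\sigma(d\theta).$$
Uniqueness in (F2) now yields
$$\mu\{w:\langle w,\theta\rangle\ne0\}=1\quad\text{for $\sigma$-almost every }\theta.\tag{7}$$
Such directions $\theta$ include a basis of $\mathbb R^d$, so $\mu$ is finite.

**Step 4: the second-order expansion.** We claim that
$$Q_0(x)=\int N_w(x)^2\,\mu(dw)$$
is a quadratic form. Define $\Delta(x)=\int(e^{\delta(x,w)}-1-\delta(x,w))\,\mu(dw)$. Then $\Delta(x)\le\|x\|$ everywhere, and $\Delta(x)=O(\|x\|^2)$ near $0$. By dominated convergence and symmetry,
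$$Q(x):=\lim_{h\downarrow0}\frac{\Delta(hx)}{h^2}=\frac12Q_0(x)+\frac12\int\langle x,g_w\rangle^2\mu(dw).$$
It suffices to show that $Q$ is a quadratic form.

Write $a=|\langle x,\theta\rangle|$ and $b=|\langle w,\theta\rangle|$. By symmetry, $\int\delta\,d\mu=\iint\min(a,b)\,d\mu\,d\sigma$. Together with (6) and (7), this gives
$$\Delta(x)=\iint_{b>0}(a-b)_+\,d\mu\,d\sigma.\tag{8}$$
Every $\theta$ has a coordinate of absolute value at least $d^{-1/2}$. So, as $\eta\downarrow0$,
$$\eta\,(\mu\otimes\sigma)\{0<b<\eta\}\le\sum_{i=1}^d\Delta(2\sqrt d\,\eta e_i)=O(\eta^2).\tag{9}$$

Let $x$ lie in the Euclidean unit ball, so that $a\le1$. The integral $\int_\eta^\infty(ha-b)_+h^{-3}dh$ equals $a^2/(2b)$ when $b\ge\eta$, and is always at most $1/\eta$. By (8) and (9),
$$\int_\eta^\infty\frac{\Delta(hx)}{h^3}\,dh=\iint_{b\ge\eta}\frac{\langle x,\theta\rangle^2}{2b}\,d\mu\,d\sigma+O(1).$$
After division by $\ln(1/\eta)$, the left side tends to $Q(x)$. Thus $Q$ is a pointwise limit of quadratic forms on the unit ball. It is also homogeneous of degree two, so it is a quadratic form.

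**Step 5: the decomposition.** Write $\sigma=\sum_V\sigma_V$ over countably many distinct nonzero subspaces $V$, where $\sigma_V\neq0$ is concentrated on $V$ and vanishes on every proper subspace of $V$. To obtain this decomposition, first remove the lines of positive mass, then the planes of positive remaining mass, and so on. At each step, distinct subspaces meet in a set of zero remaining mass, so only countably many are removed.

The seminorm $N_V(x)=\int|\langle x,\theta\rangle|\,\sigma_V(d\theta)$ has kernel $V^\perp$. With $S_V=\mathbb R^d\setminus V^\perp$, we have $\mu(S_V)>0$ and
$$\|\cdot\|=\sum_VN_V,\qquad N_w=\sum_{V:\,w\in S_V}N_V.$$

We show that $\mu(S_V\cap S_{V'})=0$ for $V\ne V'$. We may assume that $V'\not\subseteq V$. Choose $x\in V^\perp$ with $N_{V'}(x)>0$, and choose $u$ with $N_V(u)>0$. For $h>0$, the second difference
$$N_w(x+hu)^2+N_w(x-hu)^2-2N_w(x)^2$$
is nonnegative by convexity, and its $\mu$-integral is $2h^2Q_0(u)$.

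If $w\in S_V\cap S_{V'}$, the average of $N_w(x\pm hu)$ is at least $N_w(x)+hN_V(u)$. The second difference is then at least $4hN_{V'}(x)N_V(u)$. Letting $h\downarrow0$ proves that $\mu(S_V\cap S_{V'})=0$.

Next, suppose that $\xi\in V$ is a finite sum of vectors from the other subspaces. Almost every $w$ is orthogonal either to $V$ or to all the other subspaces, and hence to $\xi$. Since $\mu$ is not concentrated on a proper subspace, $\xi=0$. So the subspaces are linearly independent, and they span $\mathbb R^d$ by (4).

The dual decomposition is $\mathbb R^d=\bigoplus_VE_V$, with $E_V=\bigcap_{V'\ne V}V'^\perp$. In it, $\|x\|=\sum_VN_V(x_V)$. On $E_V$ we have $N_V^2=Q_0/\mu(S_V)$, so $N_V$ is Euclidean there. ∎

#### B.1.3 Proof of Theorem 3.1

(a) The blocks of $U$ are independent. In orthonormal coordinates, a block of dimension $k$ has characteristic function $(1+|\xi|^2)^{-(k+1)/2}$. It therefore has the law of $\sqrt{2S}\,G$, where $G$ is standard Gaussian and $S\sim\mathrm{Gamma}((k+1)/2)$ is independent.

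Gamma laws are self-decomposable, so $S$ has the law of $c^2S+S'$ for an independent $S'\ge0$. Then $\sqrt{2S}\,G$ has the law of $c\sqrt{2S}\,G+\sqrt{2S'}\,G'$, with $G'$ an independent copy of $G$. Hence $U$ is self-decomposable, and Section 2.1 applies.

(b) Suppose that the conclusion fails, and fix $c\in(0,1)$. There are then $s_n\to0$ and releases with schedules $(cs_n,s_n)$ whose errors are within a factor $1+1/n$ of the benchmarks. Lemma B.1 gives $(U_1,U_2)$ satisfying (3) for the schedule $(c,1)$, with
$$\mathbb E\|U_1\|\le d/c,\qquad\mathbb E\|U_2\|\le d.$$
In particular, both are finite almost surely. By Lemma B.2, $U_1$ has the law of $U/c$.

The difference $W=U_1-U_2$ is unchanged by a common shift. So (3) gives
$$\mathbb E[f(U_2+h)g(W)]\le e^{\|h\|}\,\mathbb E[f(U_2)g(W)]\qquad(f,g\ge0).$$
Let $h$ range over rational vectors, and $f$ over a countable dense set of nonnegative continuous functions with compact support. It follows that the conditional law of $U_2$ given $W$ almost surely satisfies the hypothesis of Lemma B.2 with $t=1$.

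Thus $\mathbb E[\|U_2\|\mid W]\ge d$, and equality must hold almost surely. By the equality case, $U_2$ has the law of $U$ and is independent of $W$. The identity $cU_1=cU_2+cW$, for arbitrary $c$, shows that $U$ is self-decomposable. By Proposition B.3, the norm is an $\ell_1$-sum of Euclidean norms, a contradiction. ∎

### B.2 Counting queries

*Proof of Theorem 3.3.* We may assume that $\rho\le2$. Fix an integer $k\ge1$, and set
$$\ell_j=1-\frac{j-1}{2k},\qquad t_j=\frac{2\rho d}{\ell_j},\qquad j=1,\dots,k+1.$$
Lemma B.1 gives noise satisfying (3), with $\mathbb P(\|U_j\|_\infty>\ell_j/2)\le\beta$. Let $P_x^j$ be the law of $(x+U_1,\dots,x+U_j)$.

**Total variation.** By (3), the densities $p_x=dP_x^j/dP_0^j$ can be chosen so that $\ln p_x$ is $t_j$-Lipschitz in $x$: choose them for rational $x$ and extend by continuity. Hence $\sum_i|\partial_ip_x|\le t_jp_x$ almost everywhere.

For $\xi>0$, the distance $v_{ij}=\mathrm{TV}(P_x^j,P_{x+\xi e_i}^j)$ does not depend on $x$. It is at most $\frac12\int_0^\xi\int|\partial_ip_{x+se_i}|\,dP_0^j\,ds$. Averaging over $x$ in a cube whose side tends to infinity gives
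$$\frac1d\sum_iv_{ij}\le\frac{\xi t_j}{2d}=\frac{\xi\rho}{\ell_j}.\tag{10}$$

**Nested partitions.** Choose a coordinate $i$ uniformly, and consider the inputs $\xi e_i,2\xi e_i,\dots,n\xi e_i$. Couple the outputs at consecutive inputs so that, simultaneously for all $j$, their first $j$ answers differ with probability $v_{ij}$. This is a maximal agreement coupling (Völlering, 2016). It first matches the common part of the two full laws, then the common part of the remainders on prefixes one step shorter, and so on. Chain these couplings along the inputs.

A *$j$-cell* is a maximal run of inputs with the same first $j$ answers. These partitions become finer as $j$ increases. Give each input length $\xi$. Below, all counts and sums over cells are taken in expectation and divided by the total length $n\xi$. By (10), the number $N_j$ of $j$-cells satisfies
$$N_j\le\frac\rho{\ell_j}+\frac1{n\xi}.$$
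The $j$th answer is constant on a $j$-cell, so it is within $\ell_j/2$ of inputs of total length at most $\ell_j+\xi$. Consequently,
$$\sum_{j\text{-cells}}(\text{length}-\ell_j-\xi)_+\le\beta.\tag{11}$$

**Counting cells.** Let $F(u)$ be the number of $1$-cells longer than $u$, so that $\int_0^\infty F=1$. At most $N_j-N_1$ of the $1$-cells have been split by stage $j$, and the others are $j$-cells. For $\gamma>0$, (11) therefore gives
$$F(\ell_j+\xi+\gamma)\le N_j-N_1+\beta/\gamma.$$
Split $\int_0^\infty F$ at $\frac12+\xi+\gamma$ and at $1+\xi+\gamma$. Use $F\le N_1$ on the first part, monotonicity on the second, and (11) with $j=1$ on the third:
$$1\le N_1\Big(\frac12+\xi+\gamma\Big)+\frac1{2k}\sum_{j=2}^{k+1}\Big(N_j-N_1+\frac\beta\gamma\Big)+\beta.$$
The terms $N_1/2$ cancel. Letting $n\to\infty$, then $\xi\to0$, then $k\to\infty$, we obtain
$$1\le\rho\gamma+\rho\ln2+\frac\beta{2\gamma}+\beta.$$
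The choice $\gamma=\sqrt\beta/2$ gives $1\le\rho\ln2+3\sqrt\beta$. ∎

### B.3 General case

*Proof of Theorem 3.4.* **The instances.** Put $\gamma=\eta/5$, and fix an integer $\lambda\ge2Cm/\gamma$. Set $k_0=0$ and $k_j=k_{j-1}+\lambda^{m+1-j}$. *Grades* range over $\{0,\dots,k_m\}$. A positive grade $g$ lies in *block* $J(g)=j$ if $k_{j-1}<g\le k_j$.

Choose an integer $\alpha$ so large that
$$e^{\gamma\alpha\varepsilon_1}\ge\max\{4k_m^2,\ m/\gamma\}.\tag{12}$$
Define a law $p$ on grades by
$$p_{g-1}/p_g=e^{h_g},\qquad h_g=(1-\gamma)\alpha\,\varepsilon_{J(g)}.$$

Let $\omega$ consist of the following independent variables: a grade $G_y\sim p$ for each of the $M$ candidates, and a uniform $n_I\in\{1,\dots,N\}$ for each set $I$ of at least two candidates. The dataset $x(\omega)$ contains $n_I$ copies of each such ballot $I$, and
$$2^MN+\alpha G_y-\sum_{I\ni y,\ |I|\ge2}n_I\ \ge0$$
copies of each singleton ballot $\{y\}$. The score of $y$ is thus $2^MN+\alpha G_y$.

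Call $\omega$ *typical* if every $n_I$ exceeds $\alpha$ and each grade $g$ is held by between $Mp_g/2$ and $2Mp_g$ candidates. Taking $M$ large and then $N$ large makes $\omega$ typical with probability at least $1-\gamma$. Let $\mathcal X_0$ consist of the datasets arising from typical $\omega$. On these the top grade is occupied, so the regret of $y$ is $\alpha(k_m-G_y)$. Define
$$r_j=\alpha(k_m-k_j+1)\le2\alpha\lambda^{m-j}.$$

**Part (a).** Let $\omega$ be typical and $g<k_j$. Under the exponential mechanism at level $\varepsilon_j$, the ratio of the probability of grade $g$ to that of grade $k_j$ is at most
$$4\exp\Big(\sum_{l=g+1}^{k_j}(h_l-\alpha\varepsilon_j)\Big)\le4e^{-\gamma\alpha\varepsilon_1}.$$
By (12), the expected regret is at most $\alpha(k_m-k_j)+4\alpha k_m^2e^{-\gamma\alpha\varepsilon_1}\le r_j$.

**Part (b).** If $G_{Y_j}\le k_{j-1}$, the regret is at least $\alpha\lambda^{m+1-j}$. For typical $\omega$, Markov's inequality bounds the probability of this event by $2C/\lambda\le\gamma/m$.

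For a nonempty set $I$ of candidates, let $\Omega_I$ be the event that $G_y\ge1$ for all $y\in I$ and, if $|I|\ge2$, that $n_I>\alpha$. On $\Omega_I$, let $D_I$ lower $G_y$ by one for each $y\in I$ and, if $|I|\ge2$, lower $n_I$ by $\alpha$.

This map is injective. The dataset $x(D_I\omega)$ is obtained from $x(\omega)$ by deleting exactly $\alpha$ copies of the ballot $I$. The law $\pi$ of $\omega$ satisfies
$$\frac{\pi(D_I\omega)}{\pi(\omega)}=\exp\Big(\sum_{y\in I}h_{G_y}\Big).$$
Apply Proposition 2.2 with the index $I_j=\{Y_1,\dots,Y_j\}$. The resulting e-variable $E_j$ exceeds $m/\gamma$ with probability at most $\gamma/m$.

Let $\mathcal G$ be the event that $\omega$ is typical and that, for every $j$, both $G_{Y_j}>k_{j-1}$ and $E_j\le m/\gamma$. Then $\mathbb P(\mathcal G)\ge1-3\gamma$. On $\mathcal G$ we have $\omega\in\Omega_{I_j}$. Taking logarithms in $E_j\le m/\gamma$ and using (12),
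$$\tilde\varepsilon_j\ge(1-\gamma)\sum_{y\in I_j}\varepsilon_{J(G_y)}-\gamma\varepsilon_1\ge(1-2\gamma)\sum_{y\in I_j}\varepsilon_{J(G_y)}.\tag{13}$$

On $\mathcal G$, put $J_i=J(G_{Y_i})\ge i$, and let $B$ be the set of running maxima of $J_1,\dots,J_m$. It contains $m$, so it is a bid set. Since $J_j\ge j$, every element of $B$ up to $B(j)$ occurs among $J_1,\dots,J_j$. Distinct values come from distinct candidates, so (13) gives
$$\tilde\varepsilon_j\ge(1-2\gamma)\,c_B(j)\qquad\text{for all }j.$$

In particular, $\max_j\tilde\varepsilon_j/\varepsilon_j\ge(1-2\gamma)\rho_{\rm det}$ on $\mathcal G$. Some typical $\omega$ has $\mathbb P(\mathcal G\mid\omega)\ge1-3\gamma$, which proves the first claim.

For the second, the law of $B$ given $\mathcal G$ is a law on bid sets. So for some $j$,
$$\max_{x\in\mathcal X_0}\mathbb E_x\tilde\varepsilon_j\ge\mathbb E[\tilde\varepsilon_j\mathbf 1_{\mathcal G}]\ge(1-3\gamma)(1-2\gamma)\rho_{\rm rand}\,\varepsilon_j\ge(1-\eta)\rho_{\rm rand}\,\varepsilon_j.\qquad∎$$

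### B.4 Online bidding

*Proof of Proposition 2.1.* **Upper bounds.** For each $k\in\mathbb Z$, bid the largest level not exceeding $2^k$, if there is one. If $2^{k-1}<\varepsilon_j\le2^k$, then $c_B(j)\le2^{k+1}<4\varepsilon_j$.

Now replace $2^k$ by $e^{k+\zeta}$, with $\zeta$ uniform on $[0,1]$. The first of these numbers to reach $\varepsilon_j$ has the law of $\varepsilon_je^\zeta$. Hence $\mathbb Ec_B(j)\le\frac e{e-1}\,\varepsilon_j\,\mathbb Ee^\zeta=e\,\varepsilon_j$.

**Lower bounds.** Take $\varepsilon_j=\theta^j$ with $\theta>1$. Let the levels in a bid set be $b_1<\dots<b_k=\theta^m$, with partial sums $s_i$, and put $b_0=1$.

Suppose that this bid set has ratio at most $\rho$, where $\kappa=\rho\theta<4$. Considering the level $\theta b_i$ gives $s_{i+1}\le\kappa b_i$ for $0\le i<k$. The ratios $u_i=s_{i+1}/s_i>1$ therefore satisfy $u_1\le\kappa$ and
$$u_i\le\kappa(1-1/u_{i-1})\le(\kappa/4)\,u_{i-1}.$$
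So $k$ is bounded in terms of $\kappa$. Since $\theta^m\le s_k\le\kappa^k$, this is impossible for large $m$. Letting $\theta\downarrow1$ gives $\sup\rho_{\rm det}=4$.

Finally, the bid $b_i$ is paid at every level above $b_{i-1}$. Using $z\ge e\ln z$, every bid set satisfies
$$\sum_{j=1}^m\frac{c_B(j)}{\varepsilon_j}=\frac1{\theta-1}\sum_{i=1}^k\frac{b_i}{b_{i-1}}\Big(1-\frac{b_{i-1}}{\theta^m}\Big)\ge\frac e{\theta-1}\int_1^{\theta^m}\Big(1-\frac u{\theta^m}\Big)\frac{du}u\ge\frac{e\,(m\ln\theta-1)}{\theta-1}.$$
Divide by $m$, let $m\to\infty$, and then let $\theta\downarrow1$. This gives $\sup\rho_{\rm rand}=e$. ∎
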